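\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lun}{L_{\mathrm{un}}}
\newcommand{\Ldown}{L_{\mathrm{down}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Limits of Mean-Shift Guarantees for Contrastive Learning:\\ A Square Law and Its Critical Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive encoders are routinely applied to data that differ from their pretraining distribution. Recent theory measures this difference by the displacement $\epsilon$ of the class means, and bounds a supervised loss by the contrastive loss plus a bias that vanishes with $\epsilon$. However, the test points in that analysis are still drawn from the pretraining classes. In this work, we determine what the same assumptions guarantee on downstream test points. Suppose that embeddings have norm at most $R$ and that the InfoNCE loss is $H$ nats below chance. We show that, as $H$ grows, the worst-case downstream loss of the best linear probe is $(1+o(1))H(\sqrt H-\epsilon)^2/R^2$ nats below chance \emph{if and only if} $R^2\le(\sqrt H-\epsilon)(2\sqrt H-\epsilon)$. Beyond this threshold the worst case is strictly worse, but by a factor of at most four. Our lower bounds on the loss hold for every classifier, and our guarantees are attained by probes computed from the pretraining means. In particular, for $1<r<2$, vanishing contrastive loss and zero mean shift at temperature $1/(r\log k)$ guarantee an accuracy of $k^{-1+1/r+o(1)}$ on $(k+1)$-way tasks, and no more.
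\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder to pick out a related sample among $k$ unrelated ones \citep{oord2018,chen2020}. The encoder is then frozen and reused, often in a domain other than the one it was trained on.

The latent class model of \citet{saunshi2019} explains this practice when the two domains agree: the contrastive loss bounds the loss of the classifier whose weights are the class means. Later work has tightened this relation \citep{bao2022} and examined what happens when positive pairs are not conditionally independent \citep{saunshi2022,wang2026}. Transfer between domains has been proved under connectivity assumptions on an augmentation graph that contains both of them \citep{haochen2022,shen2022}. \citet{alvandi2025} propose a simpler hypothesis, namely that embeddings have norm at most $R$ and that each class mean moves by at most $\epsilon$. They recover the bound of \citet{saunshi2019} up to a bias of magnitude at most $2R\epsilon$.

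That analysis covers only one of the two effects of a shift. The classifier is built from the downstream means, but the test point is drawn from a pretraining class (see the definition of $L^{\mu'}_{\mathrm{sup}}$ in the proof of their Lemma~4.3, and their Appendix~B). In deployment, and in their experiments, the test point is shifted too. This leaves open whether the bound extends to that case, perhaps with a better classifier, and what the best possible bound is if it does not.

We answer these questions for the logistic (InfoNCE) loss. Call $\log(k+1)$ minus a loss its \emph{gain}. If the additive bound extended, a contrastive gain of $H$ would give a downstream gain of $H-2R\epsilon$. What it actually gives is governed by
\begin{equation}\label{eq:law}
\Gamma:=\frac{H(\sqrt H-\epsilon)^2}{R^2}
\qquad\text{and}\qquad
R_*^2:=(\sqrt H-\epsilon)(2\sqrt H-\epsilon).
\end{equation}
The worst-case downstream gain is asymptotic to $\Gamma$ exactly when $R\le R_*$. At $\epsilon=0$ this is a square law: the surviving gain is the temperature $1/R^2$ times $H^2$, and the critical temperature is $1/(2H)$.

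The closest earlier work outside contrastive learning concerns classification under moment constraints \citep{frigyik2011,farnia2016,mazuelas2020}. For fixed moments, the last two papers express the worst-case log-loss as a maximum entropy problem whose dual yields a linear rule. Here the class means are also chosen adversarially, subject only to the value of the contrastive loss, and we find the optimum in closed form. We use rate--distortion theory to do so. Its relation to Gaussian and sub-Gaussian correlations is known up to constants \citep{liu2025,khribch2026}. Combined with our Lemma~\ref{lem:rd}, those results would give a guarantee of order $H^2/R^2$ at $\epsilon=0$. To our knowledge, the exact law, the matching instances and the threshold are new.

Our contributions are as follows. (i) We prove that a rescaled mean classifier with suitable intercepts has gain at least $\Gamma$ when $R\le R_*$, and that another linear probe has gain at least $\Gamma/4$ for every $R$. (ii) We construct instances with no intra-class variance in pretraining on which no classifier has gain above $\Gamma+11\sqrt H$. (iii) We show that $R_*$ is the exact threshold, by constructing instances whose gain is a constant factor below $\Gamma$ whenever $R/R_*$ is a constant larger than one.

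\section{Background}

\paragraph{Contrastive learning.}
There is a finite set of latent classes with prior $\rho$, and class $c$ has pretraining distribution $\D_c$. An encoder $f:\mathcal X\to\R^d$ satisfies $\|f(x)\|\le R$. Draw $(c_0,\dots,c_k)\sim\rho^{k+1}$, and then independently draw $x,x^+\sim\D_{c_0}$ and $x_j^-\sim\D_{c_j}$. With natural logarithms throughout, the contrastive loss is
\[
\Lun(f)=\E\log\Big(1+\sum_{j=1}^k e^{\ip{f(x)}{f(x_j^-)-f(x^+)}}\Big).
\]
Cosine similarity at temperature $1/R^2$ is the case $\|f(x)\|=R$. We write $\Lun^\circ(f)$ for the same expectation conditioned on $c_0,\dots,c_k$ being distinct.

\paragraph{Downstream tasks.}
Class $c$ also has a downstream distribution $\D'_c$. A task $T=(c_0,\dots,c_k)$ is drawn from $\rho^{k+1}$ conditioned on distinctness. An example consists of a uniform label $i\in\{0,\dots,k\}$ and an embedding $z=f(x)$ with $x\sim\D'_{c_i}$. We write $\E_i$ and $\E_j$ for uniform averages over labels. A \emph{linear probe} has logits $l_j(z)=\ip{w_j}{z}+b_j$. Its gain on $T$, which is $\log(k+1)$ minus its cross-entropy loss, equals
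\begin{equation}\label{eq:gain}
\E_{i,z}\big[\,l_i(z)-\log\E_j e^{l_j(z)}\big].
\end{equation}
Let $\Ldown(f)$ be the infimum of the loss over linear probes, averaged over $T$.

The conditioning on distinctness plays no essential role in Sections~\ref{sec:high} and~\ref{sec:low}. The guarantees use only the exchangeability of $T$, and collisions are arbitrarily rare in the hard instances.

\section{Method and Framework}

\noindent\textbf{Modeling distribution shift.}
Following \citet{alvandi2025}, let $\mu_c=\E_{x\sim\D_c}f(x)$ and $\mu'_c=\E_{x\sim\D'_c}f(x)$, and assume $\|\mu_c-\mu'_c\|\le\epsilon$ for every $c$. An \emph{$(R,\epsilon)$-instance} is any choice of classes, distributions, dimension and encoder that meets this condition and the norm bound.

\medskip
\noindent\textbf{The best possible guarantee.}
The strongest conclusion that follows from these assumptions is
\[
G_k(H,R,\epsilon):=\inf\big\{\log(k+1)-\Ldown(f)\ :\ \log(k+1)-\Lun^\circ(f)\ge H\big\},
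\]
where the infimum is over $(R,\epsilon)$-instances. We always assume $0\le\epsilon<\sqrt H$. By Lemma~\ref{lem:rd} below, the constraint can be met only if $R^2\ge H$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $r>1$ and $\eta\in[0,1)$. Let $H\to\infty$ with $R^2=rH$, $\epsilon=\eta\sqrt H$ and any $k\ge2e^H$, and let $\Gamma$ be as in \eqref{eq:law}.
\begin{enumerate}
\item[(a)] If $r\le(1-\eta)(2-\eta)$, then $G_k(H,R,\epsilon)/\Gamma\to1$.
\item[(b)] If $r>(1-\eta)(2-\eta)$, then $G_k(H,R,\epsilon)/\Gamma\ge1/4$ and $\limsup G_k(H,R,\epsilon)/\Gamma<1$.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorems~\ref{thm:exact} and~\ref{thm:hard}, and part (b) from Theorems~\ref{thm:quarter} and~\ref{thm:strict}.

\medskip
\noindent\textbf{Rate--distortion objective.}
Fix a task and abbreviate $\mu_i=\mu_{c_i}$. For $s>0$ define
\begin{equation}\label{eq:phi}
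\Phi_T(s):=\min_\sigma\ -\E_i\log Z_i,
\qquad
Z_i:=\sum_y\sigma(y)\,e^{-s\|\mu_i-y\|^2},
\end{equation}
where $\sigma$ ranges over finitely supported distributions on the convex hull of the $\mu_i$. The attainable vectors $(Z_i)$ form the convex hull of a compact subset of $(0,1]^{k+1}$, so the minimum exists. This is the Lagrangian form of the rate--distortion function of the class means. Taking $\sigma$ to be the point mass at $\E_i\mu_i$ shows that
\begin{equation}\label{eq:phiupper}
\Phi_T(s)\le s\,\E_i\|\mu_i\|^2 .
\end{equation}
A minimizer defines the \emph{test channel} $\pi_s(y\mid i)=\sigma(y)e^{-s\|\mu_i-y\|^2}/Z_i$. We write $I(\cdot\,;\cdot)$ for mutual information, and we use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\log\E_P e^{F}\ge\E_QF-\KL(Q\|P).
\end{equation}

\section{The Exact Guarantee at High Temperature}\label{sec:high}

\subsection{Downstream Gain from the Contrastive Loss}

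We state the guarantee first, and then prove it with two lemmas. It holds for every $k\ge1$ and every encoder, and so in particular for an empirical minimizer.

\begin{theorem}\label{thm:exact}
If $R\le R_*$, then $G_k(H,R,\epsilon)\ge\Gamma$. This gain is achieved by a probe whose weights are proportional to the pretraining means and which uses no downstream data.
\end{theorem}

The first lemma is the classical optimality condition for \eqref{eq:phi}.

\begin{lemma}[\citealp{berger1971,lindsay1983}]\label{lem:kkt}
At a minimizer of \eqref{eq:phi}, the function $F_s(y):=\E_i\big[e^{-s\|\mu_i-y\|^2}/Z_i\big]$ is at most $1$ on $\R^d$.
\end{lemma}

\begin{proof}
For $y$ in the convex hull of the means, move $\sigma$ along the segment towards the point mass at $y$. The initial derivative of the objective is $1-F_s(y)$, which must be nonnegative. For any other $y$, projecting onto the hull decreases every distance $\|\mu_i-y\|$ and so increases $F_s$.
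\end{proof}

The second lemma says that the means of a good contrastive encoder are hard to compress.

\begin{lemma}\label{lem:rd}
Let $m^2=\E_T\E_i\|\mu_i\|^2$. Then $\log(k+1)-\Lun^\circ(f)\le\E_T\Phi_T(1)\le m^2\le R^2$.
\end{lemma}

\begin{proof}
The last two inequalities follow from \eqref{eq:phiupper} and the norm bound. For the first, we begin as in \citet{saunshi2019}. Given $T$, apply Jensen's inequality in $(f(x^+),f(x_1^-),\dots,f(x_k^-))$ and then in $f(x)$. Since $T$ is exchangeable,
\[
\log(k+1)-\Lun^\circ(f)\le\E_TH_T,
\qquad
H_T:=\E_i\big[\|\mu_i\|^2-\log\E_je^{\ip{\mu_i}{\mu_j}}\big].
\]
Fix $T$, draw $y$ from the test channel $\pi_1(\cdot\mid i)$, and let $\bar\mu(y)=\E[\mu_i\mid y]$. For each pair $(i,y)$, apply \eqref{eq:dv} with $P$ uniform and $Q$ the posterior of the label given $y$. Averaging over $(i,y)$ gives
\[
\E_i\log\E_je^{\ip{\mu_i}{\mu_j}}\ge\E\ip{\mu_i}{\bar\mu(y)}-I(i;y)=\E\|\bar\mu(y)\|^2-I(i;y).
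\]
Therefore
\[
H_T\le\E\|\mu_i-\bar\mu(y)\|^2+I(i;y)
\le\E\|\mu_i-y\|^2+\E_i\KL\big(\pi_1(\cdot\mid i)\,\|\,\sigma\big)=\Phi_T(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:rd}, $m\ge\sqrt H>\epsilon$. Put $\alpha=m(m-\epsilon)/R^2$. On each task take the optimal $Z_j$ for $s=1$ and use the logits
\[
l_j(z)=2\alpha\ip{\mu_j}{z}-\|\mu_j\|^2-\log Z_j .
\]
Lemma~\ref{lem:kkt} gives $\E_je^{l_j(z)}=e^{\alpha^2\|z\|^2}F_1(\alpha z)\le e^{\alpha^2R^2}$. The shift assumption gives $\E\ip{\mu_i}{z}=\E\ip{\mu_i}{\mu'_i}\ge m^2-\epsilon m$. By \eqref{eq:gain} and Lemma~\ref{lem:rd}, the average gain is at least
\[
2\alpha m(m-\epsilon)-m^2+H-\alpha^2R^2=H-m^2+\frac{m^2(m-\epsilon)^2}{R^2}=:\chi(m).
\]
We have $\chi(\sqrt H)=\Gamma$ and
\[
\chi'(m)=2m\left(\frac{(m-\epsilon)(2m-\epsilon)}{R^2}-1\right).
\]
When $R\le R_*$, this derivative is nonnegative for all $m\ge\sqrt H$.
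\end{proof}

\subsection{Price of Matching Only the Means: Erasure}

We now show that the constant in Theorem~\ref{thm:exact} cannot be improved.

\begin{theorem}\label{thm:hard}
If $H\ge1$, $R^2\ge H+4\sqrt H$ and $k\ge2e^H$, then $G_k(H,R,\epsilon)\le\Gamma+11\sqrt H$. The same bound holds if linear probes are replaced by arbitrary predictors based on $f(x)$.
\end{theorem}

The next lemma reduces the construction to a statement about vectors.

\begin{lemma}\label{lem:realize}
Let $\mathcal A$ be a finite set and $S$ a random variable with finite range. Suppose that vectors $u_a$ and $z(a,S)$, for $a\in\mathcal A$, satisfy:
\begin{enumerate}
\item[(i)] $\|u_a\|\le R$, $\|z(a,S)\|\le R$ and $\|\E_Sz(a,S)-u_a\|\le\epsilon$;
\item[(ii)] $\E\,e^{\ip{u_a}{u_{a'}-u_a}}\le e^{-h}$ for independent uniform $a,a'$;
\item[(iii)] for each value of $S$, the map $a\mapsto z(a,S)$ takes at most $e^g$ values.
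\end{enumerate}
Then for every $k$ there are $(R,\epsilon)$-instances with $\Lun(f)\le\log(1+ke^{-h})$ and with $\Lun^\circ(f)$ arbitrarily close to $\Lun(f)$, in which every predictor based on $f(x)$ has gain at most $g$ and accuracy at most $e^g/(k+1)$ on every task. In particular, $G_k(H,R,\epsilon)\le g$ if $h\ge H+1$ and $k\ge2e^H$.
\end{lemma}

\begin{proof}
Let $\rho$ be uniform on $\mathcal A\times[n]$. An input is a pair consisting of a class and a vector, and $f$ returns the vector. For a class with first coordinate $a$, the vector is $u_a$ in pretraining and $z(a,S)$ downstream, with a fresh $S$ for each input. Jensen's inequality and (ii) bound $\Lun$. The loss is bounded and the collision probability tends to zero as $n\to\infty$, so $\Lun^\circ-\Lun\to0$.

On any task, $S$ is independent of the label $i$, so $I(i;z)\le I(i;z\mid S)\le g$ by (iii). Every predictor therefore has cross-entropy at least $\log(k+1)-g$. Given $S$, each possible value of $z$ contributes at most $1/(k+1)$ to the accuracy, even for a randomized predictor. The last claim follows from $1+ke^{-h}\le(\frac12+\frac1e)ke^{-H}<(k+1)e^{-H}$.
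\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A class will be a word of $N$ attributes, and a downstream input will display only some of them. This unbiased sparsification is the idea behind Maurey's empirical method \citep{pisier1981}.

Let $N=\lceil\sqrt H\rceil$, $M=\lceil6e^{H/N}\rceil$ and $V=N\log M$. Since $M\le7e^{H/N}$ and $N\le2\sqrt H$, we have $H\le V\le H+4\sqrt H\le R^2$ and $\log M\le3\sqrt H$. Let $\gamma=1-\epsilon/\sqrt V$ and $q=\lceil N\gamma^2V/R^2\rceil\in[N]$, and let $S$ be a uniform $q$-element subset of $[N]$. For $a\in[M]^N$ and orthonormal vectors $e_{j,b}$, set
\[
u_a=\sqrt{\log M}\sum_{j=1}^Ne_{j,a_j},
\qquad
z(a,S)=\frac{\gamma N}{q}\sqrt{\log M}\sum_{j\in S}e_{j,a_j}.
\]
Then $\|u_a\|^2=V$, $\|z(a,S)\|^2=\gamma^2NV/q\le R^2$ and $\E_Sz(a,S)=\gamma u_a$, which gives (i). Each mismatched attribute multiplies $e^{\ip{u_a}{u_{a'}-u_a}}$ by $1/M$, so its expectation is at most $(2/M)^N$. Thus (ii) holds with $h=H+N\log3\ge H+1$. Finally, (iii) holds with
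\[
g=q\log M\le\frac{V(\sqrt V-\epsilon)^2}{R^2}+\log M\le\Gamma+8\sqrt H+3\sqrt H .
\]
The last step uses that $v\mapsto v(\sqrt v-\epsilon)^2$ has derivative at most $2R^2$ on $[H,R^2]$.
\end{proof}

\paragraph{Discussion.}
At $\epsilon=0$, the correction terms of \citet{alvandi2025} cannot detect this instance. The bias and the intra-class deviation are zero, collisions are arbitrarily rare, and every downstream mean lies in the convex hull of the pretraining means. With the function class $\{f\}$ there is no estimation error either. Nevertheless, only a fraction $H/R^2+o(1)$ of the gain survives.

In the other direction, large shifts are less damaging than an additive bias suggests. The quantity $H-2R\epsilon$ is nonpositive once $\epsilon\ge\sqrt H/2$, whereas the next section guarantees a positive gain for every $\epsilon<\sqrt H$. This range is asymptotically optimal, since for $\epsilon\ge\sqrt V$ the construction above may take $z=0$.

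\section{Guarantees at Low Temperature}\label{sec:low}

\subsection{A Probe for Every Temperature}

For $R>R_*$ the function $\chi$ dips below $\Gamma$, and for large $R$ it becomes negative. We recover the right order by replacing the means with other weights.

\begin{theorem}\label{thm:quarter}
For every $R$ and $k\ge1$, $G_k(H,R,\epsilon)\ge\Gamma/4$. This gain is achieved by a probe without intercepts that uses no downstream data.
\end{theorem}

\begin{lemma}\label{lem:psi}
For every task there are vectors $\psi_0,\dots,\psi_k$ such that $\E_ie^{\ip{v}{\psi_i}}\le e^{\|v\|^2}$ for all $v\in\R^d$, and
\[
\E_i\ip{\psi_i}{\mu_i}\ge\max\big\{\Phi_T(1),\ \E_i\|\psi_i\|^2\big\}.
\]
\end{lemma}

We prove the lemma in Appendix~\ref{app:psi}. With a different constant and without the term $\E_i\|\psi_i\|^2$, it follows from \citet[Theorem~3]{liu2025}. We need that term to obtain the dependence on $\epsilon$.

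\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
Let $A=\E_T\E_i\ip{\psi_i}{\mu_i}$, so that $A\ge H$ by Lemmas~\ref{lem:rd} and~\ref{lem:psi}. By Cauchy--Schwarz, $\E\ip{\psi_i}{\mu'_i}\ge A-\epsilon\sqrt A$. For $\alpha\ge0$, the logits $l_j(z)=\alpha\ip{\psi_j}{z}$ therefore have average gain at least $\alpha(A-\epsilon\sqrt A)-\alpha^2R^2$. The best $\alpha$ gives $A(\sqrt A-\epsilon)^2/(4R^2)\ge\Gamma/4$.
\end{proof}

\subsection{Sharpness of the Threshold}

The condition $R\le R_*$ entered Theorem~\ref{thm:exact} through the sign of a derivative. It is also necessary.

\begin{theorem}\label{thm:strict}
Let $\eta\in[0,1)$ and $r>\max\{1,(1-\eta)(2-\eta)\}$. There is $c=c(r,\eta)>0$ such that, for all large $H$, the hypotheses of Lemma~\ref{lem:realize} can be met with
\[
R^2=rH,\qquad\epsilon=\eta\sqrt H,\qquad h\ge(1+c)H,\qquad g\le(1-c)\Gamma .
\]
Consequently $G_k(H,R,\epsilon)\le(1-c)\Gamma$ for all large $H$ and all $k\ge2e^H$.
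\end{theorem}

The proof is in Appendix~\ref{app:strict}. It perturbs the erasure instance so that different attributes are slightly correlated and their embeddings slightly overlap. The two effects nearly cancel, and the remainder changes sign exactly at $R=R_*$.

\section{Theoretical Analysis}

We now draw consequences for accuracy, for the mean classifier and for normalized encoders.

\paragraph{Classification accuracy.}
By Lemma~\ref{lem:rd}, the contrastive loss can vanish only if $R^2\ge\log k-o(1)$. Any constant factor above this minimum allows a mean-preserving shift to make the accuracy polynomially small.

\begin{corollary}
Fix $r>1$, and let $k\to\infty$ with $R^2=r\log k$.
\begin{enumerate}
\item[(a)] There are $(R,0)$-instances with $\Lun,\Lun^\circ\to0$ on which every classifier based on $f(x)$ has accuracy at most $k^{-1+1/r+o(1)}$. If $r>2$, then $1/r$ can be replaced by a smaller constant.
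\item[(b)] For any $(R,0)$-instances with $\Lun^\circ\to0$, sampling a label from the softmax of a suitable linear probe has average accuracy at least $k^{-1+1/r-o(1)}$ if $r<2$, and at least $k^{-1+1/(4r)-o(1)}$ in general.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $H=\log k$ in the constructions of Theorems~\ref{thm:hard} and~\ref{thm:strict}. Both have $h-H\to\infty$, so $ke^{-h}\to0$, and Lemma~\ref{lem:realize} applies. For (b), take $H=\log k-1$ in Theorems~\ref{thm:exact} and~\ref{thm:quarter}. By Jensen's inequality, a probe with average loss $L$ samples the correct label with probability at least $e^{-L}$.
\end{proof}

\paragraph{The mean classifier.}
The change of weights in Theorem~\ref{thm:quarter} cannot be avoided.

\begin{proposition}
Let $k$ be odd, $h>0$ and $R^2\ge16h$. There is an $(R,0)$-instance with $\Lun^\circ\le\log(1+ke^{-h})$ on which every probe with weights $\alpha\mu_j$, $\alpha\ge0$, and arbitrary intercepts has gain at most $\log2-\alpha(R^2/16-h)$.
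\end{proposition}

\begin{proof}
Take $k+1$ classes with signs $\zeta_i=\pm1$, half of them positive. Embed class $i$ at $\mu_i=(R\zeta_i/4,\sqrt h\,e_i)$ in pretraining. Then $\ip{\mu_i}{\mu_j-\mu_i}\le-h$ for $j\ne i$, which bounds $\Lun^\circ$. Downstream, let $z=(R\zeta/2,\sqrt h\,e_i)$, where $\zeta=\zeta_i$ with probability $3/4$ and $\zeta=-\zeta_i$ otherwise. The means are unchanged and all norms are at most $R$.

We have $\E\,l_i(z)=\alpha(R^2/16+h)+\E_jb_j$. Keeping only the labels with $\zeta_j=\zeta$ and applying Jensen's inequality gives
\[
\log\E_je^{l_j(z)}\ge-\log2+\alpha R^2/8+\E_j[b_j\mid\zeta_j=\zeta].
\]
Since $\zeta$ is uniform, the intercepts cancel in \eqref{eq:gain}.
\end{proof}

In particular, already for $k=1$, the ordinary mean classifier can have arbitrarily large downstream loss while $\Lun^\circ$ is arbitrarily small and $\epsilon=0$.

\paragraph{Normalized embeddings.}
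Theorem~\ref{thm:main} is unchanged if we require $\|f(x)\|=R$. In Lemma~\ref{lem:realize}, append $\sqrt{R^2-\|f(x)\|^2}\,\zeta$ to each embedding, where $\zeta$ is a uniformly random signed basis vector of $\R^{n'}$, drawn afresh for each input. The means only acquire zero coordinates, and (iii) still holds with $\zeta$ included in $S$. The appended vectors of a contrastive sample are orthogonal with probability tending to one as $n'\to\infty$, so the change in the contrastive loss tends to zero.

\section{Conclusion and future work}

We determined how much downstream performance follows from a contrastive loss, a norm bound and a bound on the mean shift. For large $H$, the guaranteed gain is $H(\sqrt H-\epsilon)^2/R^2$ up to a critical radius, and a constant factor smaller beyond it. Retaining the full contrastive gain therefore requires $R^2=(1+o(1))H$ or assumptions beyond the class means.

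Three questions remain open. Beyond the threshold, we have located $G_k/\Gamma$ only between $1/4$ and a constant below $1$. Our matching instances are asymptotic in $H$, so they do not give the optimal bound for small $k$. Finally, their dimension grows with $H$ (as $e^{O(\sqrt H)}$ in Theorem~\ref{thm:hard}), and stronger guarantees may hold in low dimension.

\begin{thebibliography}{99}

\bibitem[Alvandi and Rezaei(2025)]{alvandi2025}
A. Alvandi and M. Rezaei. Revisiting theory of contrastive learning for domain generalization. arXiv:2512.02831, 2025.

\bibitem[Bao et~al.(2022)]{bao2022}
H. Bao, Y. Nagano, and K. Nozawa. On the surrogate gap between contrastive and supervised losses. In \emph{ICML}, 2022.

\bibitem[Berger(1971)]{berger1971}
T. Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem[Chen et~al.(2020)]{chen2020}
T. Chen, S. Kornblith, M. Norouzi, and G. Hinton. A simple framework for contrastive learning of visual representations. In \emph{ICML}, 2020.

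\bibitem[Csisz\'ar and K\"orner(2011)]{csiszar2011}
I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Cambridge University Press, second edition, 2011.

\bibitem[Farnia and Tse(2016)]{farnia2016}
F. Farnia and D. Tse. A minimax approach to supervised learning. In \emph{NeurIPS}, 2016.

\bibitem[Frigyik and Gupta(2011)]{frigyik2011}
B. A. Frigyik and M. R. Gupta. Bounds on the Bayes error given moments. arXiv:1105.2952, 2011.

\bibitem[HaoChen et~al.(2022)]{haochen2022}
J. Z. HaoChen, C. Wei, A. Kumar, and T. Ma. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. In \emph{NeurIPS}, 2022.

\bibitem[Khribch and Ch\'erief-Abdellatif(2026)]{khribch2026}
E. M. Khribch and B.-E. Ch\'erief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

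\bibitem[Lindsay(1983)]{lindsay1983}
B. G. Lindsay. The geometry of mixture likelihoods: A general theory. \emph{Annals of Statistics}, 11(1):86--94, 1983.

\bibitem[Liu(2025)]{liu2025}
J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

\bibitem[Mazuelas et~al.(2020)]{mazuelas2020}
S. Mazuelas, Y. Shen, and A. P\'erez. Generalized maximum entropy for supervised classification. arXiv:2007.05447, 2020.

\bibitem[van den Oord et~al.(2018)]{oord2018}
A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

\bibitem[Pisier(1981)]{pisier1981}
G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem[Saunshi et~al.(2019)]{saunshi2019}
N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, and H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. In \emph{ICML}, 2019.

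\bibitem[Saunshi et~al.(2022)]{saunshi2022}
N. Saunshi, J. Ash, S. Goel, D. Misra, C. Zhang, S. Arora, S. Kakade, and A. Krishnamurthy. Understanding contrastive learning requires incorporating inductive biases. In \emph{ICML}, 2022.

\bibitem[Shen et~al.(2022)]{shen2022}
K. Shen, R. Jones, A. Kumar, S. M. Xie, J. Z. HaoChen, T. Ma, and P. Liang. Connect, not collapse: Explaining contrastive learning for unsupervised domain adaptation. In \emph{ICML}, 2022.

\bibitem[Wang et~al.(2026)]{wang2026}
J. Wang, Q. Ma, X. Zhou, G. Hu, H. Li, and X. Liu. Internal discrepancy for contrastive learning: Generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.

\end{thebibliography}

\appendix

\section{Sub-Gaussian Class Weights}\label{app:psi}

We prove Lemma~\ref{lem:psi} by averaging the residuals of the test channels over $s\in(0,1]$.

\medskip
\noindent\textbf{Step 1 (one scale).}
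Fix $s$ and a minimizer $\sigma$ of \eqref{eq:phi}, and draw $y\sim\pi_s(\cdot\mid i)$. We have $F_s\le1$ by Lemma~\ref{lem:kkt}, and $\sum_y\sigma(y)F_s(y)=1$. Every atom of $\sigma$ therefore maximizes $F_s$ over $\R^d$. The equation $\nabla F_s(y)=0$ then reads $\E[\mu_i\mid y]=y$. Completing the square gives
\[
\E\,e^{\ip{v}{\mu_i-y}}=e^{\|v\|^2/(4s)}\sum_y\sigma(y)F_s\Big(y+\frac{v}{2s}\Big)\le e^{\|v\|^2/(4s)} .
\]
Let $\psi_i^s=\E[\mu_i-y\mid i]$ and $\Delta_s=\E\|\mu_i-y\|^2$. Jensen's inequality and $\E\ip{\mu_i-y}{y}=0$ yield
\begin{equation}\label{eq:onescale}
\E_ie^{\ip{v}{\psi_i^s}}\le e^{\|v\|^2/(4s)},
\qquad
\E_i\|\psi_i^s\|^2\le\Delta_s=\E_i\ip{\psi_i^s}{\mu_i}.
\end{equation}
With $\sigma$ held fixed, the objective in \eqref{eq:phi} is concave in the scale parameter and has derivative $\Delta_s$ at $s$. It also dominates $\Phi_T$, so
\begin{equation}\label{eq:super}
\Phi_T(s')\le\Phi_T(s)+(s'-s)\Delta_s\qquad\text{for all }s'>0 .
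\end{equation}

\medskip
\noindent\textbf{Step 2 (averaging).}
Let $\psi_i^{(n)}=\frac1n\sum_{j=1}^n\psi_i^{j/n}$. Put $a_j=1/(2\sqrt{nj})$ and $a=\sum_ja_j\le1$. H\"older's inequality with exponents $a/a_j$, together with \eqref{eq:onescale}, gives
\[
\E_ie^{\ip{v}{\psi_i^{(n)}}}\le\prod_{j=1}^n\big(e^{a^2\|v\|^2}\big)^{a_j/a}\le e^{\|v\|^2}.
\]
Convexity and \eqref{eq:onescale} give $\E_i\|\psi_i^{(n)}\|^2\le\frac1n\sum_j\Delta_{j/n}=\E_i\ip{\psi_i^{(n)}}{\mu_i}$. By \eqref{eq:super}, the monotonicity of $\Phi_T$ and \eqref{eq:phiupper},
\[
\frac1n\sum_{j=1}^n\Delta_{j/n}\ge\Phi_T\Big(1+\frac1n\Big)-\Phi_T\Big(\frac1n\Big)\ge\Phi_T(1)-\frac{R^2}{n}.
\]
Since $\|\psi_i^{(n)}\|\le2R$, a subsequence converges, and its limit has the required properties. \qed

\section{Hard Instances beyond the Threshold}\label{app:strict}

We prove Theorem~\ref{thm:strict} in four steps. Put
\[
\gamma_0=1-\eta,\qquad p_0=\frac{\gamma_0^2}{r},\qquad\theta_0=\frac{\gamma_0}{1+\gamma_0}.
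\]
Then $\Gamma=p_0H$, and the hypothesis $r>\gamma_0(1+\gamma_0)$ says that $p_0<\theta_0$. Fix integers $N\ge2$ and $\Lambda\ge4$ so large that, with $\kappa=4\sqrt\Lambda/(\Lambda-1)$,
\begin{equation}\label{eq:choice}
p_0-\theta_0+\frac{2\kappa}{\gamma_0}+\frac1{p_0N^2}<0 .
\end{equation}
Define
\[
\lambda=\tfrac12\log\Lambda,\qquad t_1=\lambda\Lambda,\qquad t_2=\tfrac12(\Lambda\log\Lambda-\Lambda+1),\qquad t=t_1-t_2=\tfrac12(\Lambda-1).
\]
We will choose a small rational $w>0$, then a large integer $D$, and finally let $H\to\infty$. In Steps~1--3, $O(\cdot)$ and $o(\cdot)$ refer to $w\to0$ with the constants above fixed, and do not depend on $D$. Write $\xi=N^2w^2$.

We use the standard counting bounds for types \citep[Chapter~2]{csiszar2011}, with $\mathrm{Ent}$ denoting Shannon entropy. Sequences of length $D$ over $K$ letters have at most $(D+1)^K$ types. The number of sequences of type $P$ lies between $(D+1)^{-K}e^{D\,\mathrm{Ent}(P)}$ and $e^{D\,\mathrm{Ent}(P)}$. At most $e^{D\,\mathrm{Ent}_Q(s'\mid s)}$ sequences have joint type $Q$ with a given sequence, where $(s,s')\sim Q$.

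\medskip
\noindent\textbf{Step 1 (a block of correlated attributes).}
Let $P$ be the following distribution on $\{0,1\}^N$. Each vector of weight two has probability $\Lambda w^2$, each vector of weight one has probability $w-(N-1)\Lambda w^2$, and the zero vector has the remaining mass. Each coordinate has mean $w$, and the marginal $P_n$ on any $n$ coordinates has the same form with $n$ in place of $N$.

Let $U_n=\mathrm{Ent}(P_n)$, let $B_n$ be the law of $n$ independent Bernoulli$(w)$ variables, and let $\phi(x)=x\log x-x+1$. Then
\[
nU_1-U_n=\KL(P_n\|B_n)=\sum_sB_n(s)\,\phi\big(P_n(s)/B_n(s)\big).
\]
The ratio $P_n/B_n$ is $1+O(w^2)$ at weight zero, $1+O(w)$ at weight one and $\Lambda+O(w)$ at weight two. It is zero at higher weights, which have $B_n$-mass $O(w^3)$. Since $\phi$ vanishes to second order at $1$,
\[
U_n=nU_1-n(n-1)t_2w^2+O(w^3).
\]

Let $D$ be a multiple of the denominator of $w^2$. A \emph{block} is an $N\times D$ binary matrix $a$ whose sequence of columns has type $P$. For a parameter $\beta>0$, embed its $j$th row $a_j\in\{0,1\}^D$, and then the whole block, by
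\[
\varphi_j(a_j)=\big(\sqrt{\beta D}\;e_{j,a_j},\ \sqrt\lambda\;a_j\big),
\qquad u_a=\sum_{j=1}^N\varphi_j(a_j).
\]
The vectors $e_{j,b}$ are orthonormal, while the second component lies in a copy of $\R^D$ shared by all rows. For a fixed set $A$ of $n$ rows, the submatrix $a_A$ takes at most $e^{DU_n}$ values, and every block satisfies
\[
\Big\|\sum_{j\in A}\varphi_j(a_j)\Big\|^2=DV_n,
\qquad V_n:=n(\beta+\lambda w)+n(n-1)t_1w^2 .
\]
Writing $U=U_N$, $V=V_N$ and $\theta=n/N$, we obtain
\begin{equation}\label{eq:UV}
U_n=\theta U+\xi t_2\,\theta(1-\theta)+O(w^3),
\qquad
V_n=\theta V-\xi t_1\,\theta(1-\theta).
\end{equation}
Choose $\beta$ so that $V=U+\xi t(2\theta_0-1)$. This $\beta$ is positive for small $w$, because $U\sim Nw\log(1/w)$ and $V=N\beta+O(w)$. Set
\[
\bar H=V-\xi t(\theta_0^2+\kappa),\qquad\omega=\xi t/\bar H .
\]
Then $\bar H\sim Nw\log(1/w)$, so $\omega\to0$ and $w^3/\bar H=o(\omega)$. Moreover,
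\begin{equation}\label{eq:ratios}
V/\bar H=1+\omega(\theta_0^2+\kappa),
\qquad
U/\bar H=1+\omega\big((1-\theta_0)^2+\kappa\big).
\end{equation}

\medskip
\noindent\textbf{Step 2 (the contrastive loss).}
Let $a,a'$ be independent uniform blocks. Fix a joint type $Q$ of their columns, and let $(s,s')\sim Q$. By the counting bounds, this type has probability at most $(D+1)^{2^N}e^{-DI_Q(s;s')}$.

The type determines the set $A$ of rows on which $a$ and $a'$ agree. Let $n=|A|$, and let $X,X'$ be the sums of the coordinates of $s,s'$ outside $A$. Since $\|u_a\|=\|u_{a'}\|$,
\[
\ip{u_a}{u_{a'}-u_a}=-\tfrac12\|u_a-u_{a'}\|^2=-D\big(V_{N-n}-\lambda\,\E_Q[XX']\big).
\]
Let $Q_0$ be the law under which $s,s'\sim P$ agree on $A$ and are conditionally independent given $s_A$. Since $s_A=s'_A$ under $Q$ as well, the chain rule and \eqref{eq:dv} give
\[
I_Q(s;s')=U_n+\KL(Q\|Q_0)\ge U_n+\lambda\,\E_Q[XX']-\log\E_{Q_0}e^{\lambda XX'} .
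\]
Given $s_A=0$, the event $X=1$ has probability at most $Nw+O(w^2)$, and $X=2$ has probability $O(w^2)$. The event $s_A\ne0$ has probability $O(w)$, and given any such $s_A$, the event $X\ne0$ has probability $O(w)$. For small $w$, it follows that
\[
\log\E_{Q_0}e^{\lambda XX'}\le(e^\lambda-1)N^2w^2+O(w^3)\le\xi\sqrt\Lambda .
\]
The type $Q$ therefore contributes at most $(D+1)^{2^N}\exp\big(-D(U_n+V_{N-n}-\xi\sqrt\Lambda)\big)$ to $\E\,e^{\ip{u_a}{u_{a'}-u_a}}$. By \eqref{eq:UV}, the choice of $\beta$ and the identity $t\kappa=2\sqrt\Lambda$,
\begin{align*}
U_n+V_{N-n}&=V-\xi t(2\theta_0\theta-\theta^2)+O(w^3)\\
&\ge V-\xi t\theta_0^2-O(w^3)=\bar H+2\xi\sqrt\Lambda-O(w^3).
\end{align*}
Summing over types and using $\sqrt\Lambda\ge2$, we conclude that for small $w$,
\begin{equation}\label{eq:block}
\E\,e^{\ip{u_a}{u_{a'}-u_a}}\le(D+1)^{2^N+4^N}e^{-D(\bar H+\xi)} .
\end{equation}

\medskip
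\noindent\textbf{Step 3 (the erasure rate).}
Let $\tilde U,\tilde V,\nu$ be the piecewise linear functions on $[0,1]$ whose values at $\theta=n/N$ are $U_n$, $V_n$ and $\theta(1-\theta)$. Then $\nu(p)\ge p(1-p)-N^{-2}$, and by \eqref{eq:UV},
\[
\tilde U(p)=pU+\xi t_2\nu(p)+O(w^3),
\qquad
\tilde V(p)=pV-\xi t_1\nu(p).
\]
Let $\gamma=1-\eta\sqrt{\bar H/V}$. By \eqref{eq:ratios},
\[
\gamma^2/\gamma_0^2=1+\omega\,\frac{\eta}{\gamma_0}(\theta_0^2+\kappa)+o(\omega).
\]
As $w\to0$, the continuous function $p\mapsto\gamma^2\tilde V(p)/(p^2\bar H)$ converges to $\gamma_0^2/p$ uniformly near $p_0$. The intermediate value theorem provides $p=p_0+o(1)$ with
\begin{equation}\label{eq:p}
\gamma^2\tilde V(p)/p^2=r\bar H .
\end{equation}
For this $p$, the expansions above and the identities $1+\eta/\gamma_0=1/\gamma_0$ and $t_1-t_2=t$ give
\begin{align*}
\frac{\tilde U(p)}{p_0\bar H}
&=\frac{\gamma^2}{\gamma_0^2}\cdot\frac{\tilde V(p)}{p\bar H}\cdot\frac{\tilde U(p)}{p\bar H}\\
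&=1+\omega\left[\frac{\theta_0^2+\kappa}{\gamma_0}+(1-\theta_0)^2+\kappa-\frac{\nu(p_0)}{p_0}\right]+o(\omega).
\end{align*}
Since $\theta_0^2/\gamma_0+(1-\theta_0)^2=1-\theta_0$, the bracket is at most the left side of \eqref{eq:choice}, which is negative. We now fix $w$ so small that \eqref{eq:block} and \eqref{eq:p} hold and
\begin{equation}\label{eq:strict}
\tilde U(p)<p_0\bar H,\qquad V<r\bar H .
\end{equation}

\medskip
\noindent\textbf{Step 4 (concatenation).}
Fix $D$ so large that the right side of \eqref{eq:block} is at most $e^{-D(\bar H+\xi/2)}$. Given $H$, let
\[
J=\left\lfloor\frac{H}{D(\bar H+\xi/4)}\right\rfloor .
\]
Let $\mathcal A$ consist of all $J$-tuples of blocks. The vector $u$ of a tuple is the concatenation of the vectors of its blocks.

Let $p_J$ be a multiple of $1/(NJ)$ nearest to $p$. Choose $J$ integers from $\{\lfloor Np_J\rfloor,\lceil Np_J\rceil\}$ with average $Np_J$, and assign them to the blocks in uniformly random order. In each block, keep a uniformly random set of that many rows. Let $S$ record the kept sets, so that every row is kept with probability $p_J$. To form $z$, sum the vectors $\varphi_j$ of the kept rows in each block, concatenate these sums, and multiply by $\gamma/p_J$.

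We check the hypotheses of Lemma~\ref{lem:realize} as $H\to\infty$. By \eqref{eq:strict}, $\|u\|^2=JDV\le rH$. By \eqref{eq:p},
\[
\|z\|^2=JD\,\gamma^2\tilde V(p_J)/p_J^2=JD\big(r\bar H+o(1)\big)\le rH .
\]
Also $\E_Sz=\gamma u$, which is at distance $(1-\gamma)\sqrt{JDV}=\eta\sqrt{JD\bar H}\le\eta\sqrt H$ from $u$. This proves (i). By the independence of the blocks, (ii) holds with $h=JD(\bar H+\xi/2)$. By Step~1, (iii) holds with $g=JD\,\tilde U(p_J)$. Finally, by \eqref{eq:strict},
\[
\frac hH\to\frac{\bar H+\xi/2}{\bar H+\xi/4}>1,
\qquad
\frac g\Gamma\to\frac{\tilde U(p)}{p_0(\bar H+\xi/4)}<1 .
\]
This proves Theorem~\ref{thm:strict}. \qed

\end{document}
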